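# All-or-Nothing Limits of Online Orthogonal Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal dictionary learning (ODL) seeks an orthonormal basis in which the data are sparse. Xue and Lau gave an online Frank-Wolfe scheme for ODL and left its sample complexity open. This paper proves limits that hold for every scheme on noiseless Bernoulli-Gaussian data of dimension $N$ and sparsity level $\theta$. Counting parameters gives a number $T_c$ of samples needed for exact recovery, but says nothing about approximate recovery. We show that, at both ends of the sparsity range, recovery jumps from trivial to exact at $T_c$. For sparse codes, $(2-\epsilon)\theta N$ samples permit no better estimate of the codes than the zero matrix. For codes with few zeros, $(1-\epsilon)N/(2(1-\theta))$ samples permit no better dictionary than a random guess, even when all supports are revealed. Both constants are optimal. For every fixed $\theta$, we prove a dimension-free error floor below $T_c$, through a converse that applies to arbitrary quadratic measurements.

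## I. Introduction

A sparse representation writes a signal as $y=Dx$, where most entries of the code $x$ vanish. When the dictionary $D$ is orthogonal, it can be learned by maximizing the $\ell_4$- or $\ell_3$-norm of $D^Ty$ [2], [3].

Xue and Lau [1] brought this approach to streaming data. One of their reasons for requiring orthogonality is that a smaller search space should need fewer samples. Their theory bounds the Frank-Wolfe gap, and they leave open how close an iterate can be to the true dictionary. We ask how early the recovery error can leave its initial level if the objective, the step sizes and the solver may all be replaced.

Comparing unknowns with equations gives a sample size $T_c$ below which the data have many exact sparse representations. This does not answer the question. The representations could all be close to the truth, and one noiseless real number can carry arbitrarily many bits.

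Earlier rigorous limits concern exact identification or noisy data. They include the coupon-collector bound of Spielman, Wang and Wright [4], the identifiability conditions in [5]–[7], and the minimax bounds in [8]. The closest work is by Sakata and Kabashima [9], who used the nonrigorous replica method to predict a counting threshold and a zero-correlation phase for unconstrained dictionaries. A discontinuous transition is also predicted for extensive-rank matrix factorization [10]. All-or-nothing theorems are known for sparse regression [11] and for noiseless discrete channels [12], but we know of none for the optimal estimator in noiseless ODL.

The contributions are as follows.

- **No Recovery of Sparse Codes below $T_c$:** In a wide range of vanishing $\theta$, every estimate is asymptotically orthogonal to the true codes.
- **No Recovery of the Dictionary below $T_c$:** As $\theta\to1$, the error metric of [1] tends to its largest value for every scheme, although $T_c\gg N$.
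- **An Error Floor at Every Sparsity Level:** Gaussian unknowns cannot be estimated accurately from a smaller number of exact quadratic measurements, once the shortfall is a fixed fraction.

We also verify that exact recovery is possible just above $T_c$ at both ends, so the first two bounds cannot be extended.

Section II gives the model, Section III the results, and Section IV two applications. Section V concludes. The proofs are in the appendices.

*Notations.* $\Xi$ is a sign-permutation matrix, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_4$ is entrywise. $\mathbb R^S$ is the space of matrices supported on $S$, and $B_S$ is the restriction of $B$ to $S$. We write $a\ll b$ for $a=o(b)$. An event holds *w.h.p.* if its probability is $1-o(1)$, and *overwhelmingly* if its probability is $1-N^{-\omega(1)}$. Numbers are *generic* if they are algebraically independent over $\mathbb Q$. Positive constants $c,C$ may depend on the parameters held fixed.

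## II. Signal Model and Problem Formulation

### A. Signal Model

After mini-batches of total size $T$, the processor has received
$$Y=DX\in\mathbb R^{N\times T}.$$
As in [1], the entries of $X$ are independent products of a $\mathrm{Ber}(\theta)$ variable and a standard Gaussian. Let $S$ be the support of $X$, let $S_t$ be the support of column $t$, and put $Z_t=[N]\setminus S_t$.

The dictionary $D$ is uniform on $\mathbb O(N)$ and independent of $X$. Our lower bounds therefore also hold for the worst dictionary. A *scheme* is any measurable, possibly randomized, map from $Y$ to estimates $\hat D\in\mathbb O(N)$ and $\hat X\in\mathbb R^{N\times T}$. Its memory and running time are unrestricted.

### B. Performance Metrics

We use
$$\mathrm{Err}_D=1-\frac{\|\hat D^TD\|_4^4}{N},\qquad \mathrm{Err}_X=\min_\Xi\frac{\|\hat X-\Xi X\|_F^2}{\|X\|_F^2}.$$
The first is the metric of [1]. A random dictionary has $\mathrm{Err}_D=1-o(1)$, and $\hat X=0$ has $\mathrm{Err}_X=1$.

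For $W=\hat D^TD$, the matrix $(W_{ij}^2)$ is doubly stochastic. Birkhoff's theorem gives
$$\|W\|_4^4\le\max_\pi\sum_iW_{i\pi(i)}^2\le\max_\Xi\langle\hat D\Xi,D\rangle.\tag{1}$$

### C. Critical Sample Size

**Lemma 1 (Reduction to the Gram Matrix).** Every scheme is a function of $f(X)=\frac12X^TX$ and of randomness independent of $X$.

*Proof.* Choose a measurable representative $X_0$ for each value of $f$, and write $X=OX_0$ with $O$ orthogonal. Then $Y=(DO)X_0$, and $DO$ is uniform and independent of $X$. ∎

The differential of $f$ has rank at most $T(T+1)/2$. For $T\ge N$ its rank is at most $NT-N(N-1)/2$, because $f$ is invariant under rotations. Comparing these with the roughly $\theta NT$ unknowns gives
$$T_c=\begin{cases}2\theta N,&\theta\le1/2,\\[2pt] \dfrac{N}{2(1-\theta)},&\theta\ge1/2.\end{cases}$$
Throughout, $T=\lceil\beta T_c\rceil$ with $\beta>0$ fixed, and $N\to\infty$.

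## III. Limits for Arbitrary Schemes

### A. Sparse Codes

**Theorem 1 (No Recovery of the Codes).** Let $\beta<1$ and $N^{-1/2}\ln^3N\ll\theta\ll\ln^{-3}N$.

1. Let $\Omega\subset[N]\times[T]$ be computed from $Y$, with $|\Omega|\le\sqrt\theta NT$. Then w.h.p. $\max_\Xi|\Omega\cap\operatorname{supp}(\Xi X)|=o(|S|)$.
2. Every scheme has $\mathrm{Err}_X\ge1-o(1)$ w.h.p.

*Proof.* See Appendix C.

Thus a list of positions $\theta^{-1/2}$ times longer than the true support still misses almost all of it. Locating a nonzero costs about $\ln(1/\theta)$ nats, and the data supply far less. The main step is to show that exact measurements hide little information at fine scales.

Give the symmetric matrices the Frobenius inner product, and put $d=T(T+1)/2$. The adjoint differential of $f$ on $\mathbb R^S$ is $\Lambda\mapsto(X\Lambda)_S$. Let $J_S(X)$ be the product of its $d$ singular values.

**Lemma 2 (Size of the Jacobian).** Under the assumptions of Theorem 1, for any sequence $A\to\infty$, w.h.p.
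$$J_S(X)\ge\big(e^{-A}\sqrt{\theta T}\big)^d.$$

*Proof.* See Appendix B.

### B. Codes with Few Zeros

**Theorem 2 (No Recovery of the Dictionary).** Let $\beta<1$ and $\zeta=1-\theta$, with $N^{-1}\ln N\ll\zeta\le(1-\beta^{1/3})/8$. Every scheme, even one that is given $S$, satisfies w.h.p.
$$\mathrm{Err}_D\ge1-C_\beta\,\zeta^{1/4},$$
where $C_\beta$ depends only on $\beta$.

*Proof.* See Appendix D.

The theorem covers both fixed and vanishing $\zeta$. Here $\beta$ is asymptotically the number of zeros in the codes divided by the $N(N-1)/2$ Givens angles that describe the dictionary in [1]. For small $\zeta$, having 99% of the required equations leaves the error near that of a random guess.

### C. Every Fixed Sparsity Level

**Lemma 3 (Converse for Quadratic Measurements).** Let the coordinates of $F:\mathbb R^n\to\mathbb R^m$ be quadratic forms, and let the differential of $F$ have rank at most $(1-\kappa)n$ everywhere. For $g\sim\mathcal N(0,I_n)$, every Borel map $\psi$ and every $\varepsilon\in(0,1)$,
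$$\mathbb P\big(\|\psi(F(g))-g\|\le\varepsilon\sqrt n,\ \|g\|\le2\sqrt n\big)\le(C\varepsilon^\kappa)^n,$$
where $C$ is an absolute constant.

No conditioning assumption is made on the measurements.

**Theorem 3 (Error Floor).** Fix $\theta\in(0,1)$ and $\beta<1$. There is $c>0$ such that every scheme, even one that is given $S$, has $\mathrm{Err}_X\ge c$ and $\mathrm{Err}_D\ge c$ w.h.p.

*Proof.* See Appendix E for both statements.

### D. Tightness

**Theorem 4 (Recovery above the Threshold).** Let $\beta>1$. Suppose that either
$$N^{-1/4}\le\theta\ll\ln^{-3}N\qquad\text{or}\qquad N^{-1}\ln N\ll1-\theta\ll\ln^{-3}N.$$
Then w.h.p. every minimizer of $\|\hat D^TY\|_0$ over $\mathbb O(N)$ satisfies $\hat D^TY=\Xi X$ for some $\Xi$. Hence $\mathrm{Err}_X=0$, and in the second case also $\mathrm{Err}_D=0$.

*Proof.* See Appendix F.

**Remark 1 (Role of the System Parameters).** In these two regimes, with mini-batch size $M$, the best possible error falls from $1-o(1)$ to $0$ at iteration $(1+o(1))T_c/M$. The error in question is $\mathrm{Err}_X$ in the first regime and $\mathrm{Err}_D$ in the second. We do not claim that an efficient algorithm, or the scheme of [1], attains this point.

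## IV. Application Examples

We return to the two applications described in [1], under the assumptions of Theorem 1.

*1) Example 1 (Sensor Data Compression).* Suppose each reading has about $k=\theta N$ active coefficients. After $(2-\epsilon)k$ readings, the codes computed by an edge device are asymptotically orthogonal to the true codes. A small reconstruction error at that stage is therefore no evidence that the generating representation has been found.

*2) Example 2 (Document Streams).* Regard the atoms as topics and the samples as documents. After $(2-\epsilon)k$ documents, any list of at most $\sqrt\theta NT$ topic-document pairs misses almost all true pairs, under every relabeling of the topics.

## V. Conclusion

At both ends of the sparsity range, the parameter count marks the onset of any nontrivial recovery in ODL, and no online scheme can start earlier. For a general fixed $\theta$, we have proved only a positive error floor. Whether the error there equals $1-o(1)$ all the way to $T_c$ remains open.

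## Appendix A: Auxiliary Lemmas

We use Bézout's theorem in the following form: a square polynomial system has at most as many nondegenerate real solutions as the product of its degrees.

**Lemma 4 (Volume of Fibers).** For $k\le n$, a ball of radius $\rho\sqrt n$ in $\mathbb R^k$ has volume at most $e^{\pi n}\rho^k$. If $q:\mathbb R^n\to\mathbb R^r$ is quadratic, the regular points of $q^{-1}(y)$ in any ball of radius $\rho\sqrt n$ have $(n-r)$-dimensional volume at most $(4e^\pi)^n\rho^{n-r}$.

*Proof.* The first claim follows from $\int e^{-\pi\|x\|^2}dx=1$. The volume of the fiber is at most the sum of the volumes of its $\binom nr$ coordinate projections, counted with multiplicity. By Bézout's theorem each multiplicity is at most $2^r$ almost everywhere. ∎

**Lemma 5 (Smallest Singular Value).** Let $\mathcal J=\sum_e\xi_eM_e$ have dimensions at most $N^4$. Suppose the deterministic real matrices $M_e$ are Frobenius-orthogonal with $\|M_e\|\le1$. Suppose the real or complex variables $\xi_e$ are independent and centered, with $\mathbb E|\xi_e|^2=\nu$ and $|\xi_e|\le\ln N$. Assume that
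$$\mathbb E\mathcal J\mathcal J^*\preceq\sigma^2I,\qquad(1+c)\sigma^2I\preceq\mathbb E\mathcal J^*\mathcal J\preceq C\sigma^2I,$$
$$\nu\max_e\|M_e\|_F^2\,\ln^3N\ll\sigma^2,\qquad\ln^3N\ll\sigma.$$
Then $\mathcal J^*\mathcal J\succeq c'\sigma^2I$ overwhelmingly, for a constant $c'>0$.

*Proof.* We use the sharp matrix concentration theorem of Brailovskaya and van Handel [13], which builds on [14]. Let $H$ be an $m\times m$ deterministic Hermitian matrix plus a sum of independent centered Hermitian matrices of norm at most $R$. Put $\sigma_H^2=\|\mathbb E(H-\mathbb EH)^2\|$ and $v^2=\|\operatorname{Cov}(H)\|$. With probability at least $1-2me^{-u}$, the spectrum of $H$ lies within distance
$$C\big[\sqrt{v\sigma_H}\,(\ln m)^{3/4}+v\sqrt u+R^{1/3}\sigma_H^{2/3}u^{2/3}+Ru\big]\tag{2}$$
of the spectrum of $H_{\rm free}$. Here $H_{\rm free}$ is obtained from the Gaussian matrix with the same mean and covariance by replacing its independent Gaussians with free semicircular elements.

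Put $\delta=(\sqrt{1+c}-1)\sigma$ and
$$H=\begin{pmatrix}0&\mathcal J^*\\ \mathcal J&-\delta I\end{pmatrix}.$$
Orthogonality gives $v^2\le C\nu\max_e\|M_e\|_F^2$. Hence (2) is $o(\sigma)$ when $u$ is any fixed multiple of $\ln N$.

We bound the free model by the standard creation-operator argument. Write $\mathcal J_{\rm free}=\sum_jA_j\otimes(l_j+l_j^*)$ with $l_i^*l_j=\delta_{ij}$. Here $\sum A_j^*A_j=\mathbb E\mathcal J^*\mathcal J$ and $\sum A_jA_j^*=\mathbb E\mathcal J\mathcal J^*$. The $l_j$ part is bounded below by $\sqrt{1+c}\,\sigma$, and the $l_j^*$ part has norm at most $\sigma$. So $\mathcal J_{\rm free}$ is bounded below by $\delta$.

By a Schur complement, $H_{\rm free}$ has no spectrum in $(-\delta,0.6\delta)$. Thus $H$ overwhelmingly has none in $[0,\delta/2]$. Every eigenvalue of $\mathcal J^*\mathcal J$ equals $\lambda(\lambda+\delta)$ for an eigenvalue $\lambda\ge0$ of $H$, which proves the claim. ∎

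**Lemma 6 (Brascamp-Lieb Inequality [15]).** Let $F_t$ be smooth positive functions on $\mathbb O(N)$, right-invariant under $\mathbb O(Z_t)\times\mathbb O(Z_t^c)$. Suppose that, for all $i\ne j$, at most $p$ of the sets $Z_t$ contain exactly one of $i,j$. Then, for the Haar probability measure,
$$\int\prod_tF_t^{1/p}\le\prod_t\Big(\int F_t\Big)^{1/p}.$$

*Proof.* We recall the argument of [15]. Let $L_{ij}$ differentiate along right multiplication by the $(i,j)$ Givens rotation, and put $h_t=\ln(e^{s\sum L_{ij}^2}F_t)$. The heat flow preserves the invariances, so $L_{ij}h_t=0$ unless $Z_t$ separates $i$ and $j$. Integration by parts and Cauchy-Schwarz give
$$\frac d{ds}\int e^{\sum_th_t/p}=\sum_{i<j}\int e^{\sum_th_t/p}\Big[\frac1p\sum_t(L_{ij}h_t)^2-\Big(\frac1p\sum_tL_{ij}h_t\Big)^2\Big]\ge0.$$
Let $s\to\infty$. Each $F_t$ has the same mean on both components of $\mathbb O(N)$, since it is invariant under a column sign change. ∎

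**Lemma 7 (Generic Rank).** Let $m'\le m\le N^2$ and $\theta m\gg\ln N$. An $m'\times m$ matrix with generic entries on a $\mathrm{Ber}(\theta)$ support overwhelmingly has independent rows.

*Proof.* Add rows to make the matrix square. A perfect matching in the support suffices. By Hall's theorem, there is none with probability at most $2\sum_{j\ge1}m^{2j}e^{-\theta jm/2}$. ∎

## Appendix B: Proof of Lemma 2

The difficulty is that $X$ and the restriction in $(X\Lambda)_S$ share one support. We first treat a complex model with independent supports, and then return to $X$ by Jensen's inequality for subharmonic functions.

Put $\eta=(1-\beta)/2$ and $s=\sqrt{\theta T}$. Write $S=S^1\cup S^2$, where $S^1,S^2$ are independent Bernoulli supports with densities $\eta\theta$ and $(1-\eta)\theta/(1-\eta\theta)$.

For a complex matrix $V$, let $P(V)$ be the vector of $d\times d$ minors of $\mathcal J_V:\Lambda\mapsto(V\Lambda)_{S^2}$, in real orthonormal bases. It is a homogeneous polynomial map of degree $d$. By Cauchy-Binet,
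$$\|P(V)\|^2=\det(\mathcal J_V^*\mathcal J_V),\qquad J_S(X)\ge\|P(X)\|.$$
Let $V$ have independent entries $(g+ig')/2$ on $S$, with $g,g'$ standard Gaussian, and zeros elsewhere. Split $V=V_1+V_0$, where $V_1$ is the part on $S^1$.

*Step 1: Independent supports.* W.h.p. every column of $S^2$ has $(1-\eta+o(1))\theta N$ elements and every row has at most $2\theta T$. Fix such an $S^2$.

In $\mathcal J_{V_1}$, the coefficient of entry $(i,u)$ is
$$M_{iu}\Lambda=\sum_{t:(i,t)\in S^2}\Lambda_{ut}\,e_ie_t^T.$$
These maps are orthogonal, with $\|M_{iu}\|\le1$ and $\|M_{iu}\|_F^2\le2\theta T$. Discarding entries of modulus above $\ln N$ changes nothing w.h.p., and leaves centered entries of variance $\nu\asymp\theta$. We have
$$\mathbb E\|\mathcal J_{V_1}\Lambda\|^2=\nu\sum_t|S^2_t|\,\|\Lambda e_t\|^2,\qquad\mathbb E\mathcal J_{V_1}\mathcal J_{V_1}^*=\nu\frac{T+1}2I.$$
Since $1-\eta>\beta$, Lemma 5 applies with $\sigma\asymp s$. Thus $\|P(V_1)\|\ge(cs)^d$ w.h.p.

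*Step 2: Return to real codes.* Let $w,w'$ be independent and uniform on the unit circle. Put
$$U=V_1+w'V_0,\qquad X=2\operatorname{Re}(\bar wU).$$
Given $S^1,S^2$, this $X$ is standard Gaussian on $S$. Homogeneity gives $\|P(X)\|=\|P(U+w^2\bar U)\|$. The logarithm of the norm of a holomorphic map is subharmonic. Using this first in $w$ and then in $w'$,
$$\mathbb E_{w,w'}\ln\|P(X)\|\ge\mathbb E_{w'}\ln\|P(U)\|\ge\ln\|P(V_1)\|.$$

For an upper bound, note that $\|X\|_F^2\le4\|V\|_F^2\le Cd$ w.h.p., for all $w,w'$ at once. The AM-GM inequality then gives
$$\|P(X)\|^{2/d}\le\|\mathcal J_X\|_F^2/d\le2\theta T\|X\|_F^2/d\le(Cs)^2.$$
So w.h.p. the function $\ln(Cs)-d^{-1}\ln\|P(X)\|$ of $(w,w')$ is nonnegative and has mean $O(1)$. By Markov's inequality, $\|P(X)\|<(e^{-A}s)^d$ has probability $O(1/A)+o(1)$. ∎

## Appendix C: Proof of Theorem 1

Put $n=\theta NT\asymp d$, $s=\sqrt{\theta T}$ and $A=(\ln(1/\theta))^{1/3}$. By Lemma 1, we may take $\Omega$ and $\hat X$ to be functions of $f(X)$.

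*Step 1: Comparison with uninformative data.* We have
$$\mathbb E\|f(X)-\mathbb Ef(X)\|_F^2\le T^2\theta^2N+3T\theta N\le Cs^2d.$$
Let $\mathcal B$ be the ball of radius $e^As\sqrt d$ about $\mathbb Ef(X)$. Its volume is at most $(Ce^As)^d$. Let $\mu$ be the uniform law on $\mathcal B$. By Markov's inequality and Lemma 2, the event
$$\mathcal G=\big\{|S|\le2n,\ \ \|X\|_F^2\le4|S|,\ \ f(X)\in\mathcal B,\ \ J_S(X)\ge(e^{-A}s)^d\big\}$$
holds w.h.p.

Fix $S$. The Gaussian density is at most one. By the coarea formula and Lemma 4, the law of $f(X)$ restricted to $\mathcal G$ has density at most $C^n(e^{-A}s)^{-d}$. Therefore, for every Borel set $E$,
$$\mathbb P\big(\mathcal G,\ (S,f(X))\in E\big)\le e^{CAn}\,(\mathbb P_S\otimes\mu)(E).\tag{3}$$

*Step 2: The support.* Under $\mathbb P_S\otimes\mu$, the sets $\Omega$ and $S$ are independent. For a fixed row permutation and given $\Omega$, the size of their intersection is binomial with mean at most $\sqrt\theta\,n$. It exceeds $n/A$ with probability at most
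$$(eA\sqrt\theta)^{n/A}=e^{-(1/2-o(1))A^2n}.$$
There are $N!=e^{o(n)}$ permutations, because $\theta T\gg\ln N$. A union bound and (3) prove part 1.

*Step 3: The values.* Assume $\hat X\ne0$, and put $V=\hat X/\|\hat X\|_F$. Apply part 1 to
$$\Omega=\{(i,t):V_{it}^2\ge\sqrt\theta/n\},$$
which has at most $\sqrt\theta NT$ elements.

For every $\Xi$, the positions outside $\Omega$ contribute at most $(|S|\sqrt\theta/n)^{1/2}\|X\|_F$ to $|\langle V,\Xi X\rangle|$. The positions inside contribute at most
$$\|(\Xi X)_\Omega\|_F\le|\Omega\cap\operatorname{supp}(\Xi X)|^{1/4}\|X\|_4.$$
W.h.p. $\|X\|_4^4=O(n)$ and $\|X\|_F^2\sim n$, so both contributions are $o(\|X\|_F)$. Finally, $\|\hat X-\Xi X\|_F^2\ge\|X\|_F^2-\langle V,\Xi X\rangle^2$. ∎

## Appendix D: Proof of Theorem 2

We use a second moment argument in the spirit of [11], with Lemma 6 controlling its singularities.

W.h.p. all $z_t=|Z_t|$ are at most $2\zeta N$, and each pair $i\ne j$ is separated by at most $p=\beta^{2/3}N$ of the sets $Z_t$. Indeed, the expected number is $2\zeta\theta T\le(\beta+o(1))N$. Fix such a support.

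Let $\Psi(Y)$ be any matrix with $\|\Psi\|_F\le\sqrt N$, and let $m\in(0,1)$. We bound the probability of
$$\mathcal A=\{\langle\Psi(Y),D\rangle>mN\}.$$

*Step 1: Two copies of the dictionary.* For now, replace the zeros of $X$ by independent Gaussians of variance $1-\tau$, where $0<\tau<1$. Let $\ell_D(Y)$ be the likelihood ratio against the standard Gaussian law $\gamma$. With $Q=D^TD'$, a Gaussian integral gives
$$\mathbb E_\gamma[\ell_D\ell_{D'}]=\prod_t\varphi_t(Q),\qquad\varphi_t(Q)=\det(I-\tau^2Q_tQ_t^T)^{-1/2},$$
where $Q_t$ is the $Z_t\times Z_t$ submatrix of $Q$.

Fix $Y$, and draw $D,D'$ independently from any law on the corresponding section $\mathcal A_Y$. Then $\mathbb E\langle D,D'\rangle=\|\mathbb ED\|_F^2\ge m^2N$. Since $\langle D,D'\rangle\le N$, the event $\operatorname{Tr}Q\ge m^2N/2$ has probability at least $m^2/2$. Applying this to the law proportional to $\ell_D$ yields
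$$\mathbb P(\mathcal A)^2\le\mathbb E_\gamma\Big(\int_{\mathcal A_Y}\ell_D\,dD\Big)^2\le\frac2{m^2}\int_{\operatorname{Tr}Q\ge m^2N/2}\prod_t\varphi_t\,dQ.\tag{4}$$

*Step 2: Separating the samples.* Put $r=\beta^{-1/3}>1$ and $h=rp/2=\beta^{1/3}N/2$. Lemma 6, with $F_t=\varphi_t^{2h}$, gives
$$\Big\|\prod_t\varphi_t\Big\|_{L^r}\le\prod_t\|\varphi_t\|_{L^{2h}}.$$
Each $\varphi_t$ increases with $\tau$, so we bound the right side at $\tau=1$.

For Haar $Q$, the determinant $\det(I-Q_tQ_t^T)$ has Wilks' lambda distribution [16]. That is, it is a product of independent $\mathrm{Beta}(a_j,b)$ variables, $1\le j\le z_t$, with $a_j=(N-z_t-j+1)/2$ and $b=z_t/2$. The assumption on $\zeta$ gives $a_j-h\ge(1-\beta^{1/3})N/4$. Since $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$,
$$\ln\mathbb E\,\mathrm{Beta}(a_j,b)^{-h}=\ln\frac{\Gamma(a_j-h)\Gamma(a_j+b)}{\Gamma(a_j)\Gamma(a_j+b-h)}\le\frac{2bh}{a_j-h}.$$
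Hence $\ln\|\varphi_t\|_{L^{2h}}\le Cz_t^2/N$. Summing over $t$ gives $\|\prod_t\varphi_t\|_{L^r}\le e^{C\zeta N^2}$.

*Step 3: Conclusion.* Concentration on the two components of $\mathbb O(N)$ gives $\mathbb P(\operatorname{Tr}Q\ge u)\le Ce^{-cu^2}$ [17]. Hölder's inequality in (4) now yields
$$\mathbb P(\mathcal A)^2\le Cm^{-2}\exp(C\zeta N^2-cm^4N^2),\tag{5}$$
with constants depending only on $\beta$.

For continuous $\Psi$, the event $\mathcal A$ is open, so letting $\tau\uparrow1$ proves (5) for the noiseless data. Every measurable map into the Frobenius ball agrees with a continuous one outside a set of arbitrarily small probability. Thus (5) holds for all $\Psi$.

Take $m=C_\beta\zeta^{1/4}$ with $C_\beta$ large; the theorem is trivial if $m\ge1$. Then $\mathbb P(\mathcal A)\le e^{-\zeta N^2}$. Apply this to the $2^NN!=e^{o(\zeta N^2)}$ maps $\Psi=\hat D\Xi$, and use (1). ∎

## Appendix E: Proofs of Lemma 3 and Theorem 3

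Let $r$ be the maximal rank of the differential of $F$. The case $r=0$ follows from Lemma 4. Otherwise choose $r$ coordinates $q_k(x)=\frac12x^TH_kx$, with $H_k$ symmetric, whose differentials are independent almost everywhere. Write $H_\lambda=\sum_k\lambda_kH_k$. Let $J(x)$ be the product of the singular values of $\lambda\mapsto H_\lambda x$.

*Step 1: Reduction to a volume.* Let $\mathcal E\subset\mathbb R^n$ be the event in the lemma. By Sard's theorem, almost every $y$ is a regular value of $q$. For such $y$, the map $F$ is locally constant on $q^{-1}(y)$, by the maximality of $r$.

A real variety in $\mathbb R^n$ defined by quadrics has at most $3^n$ components [18]. Hence $\mathcal E\cap q^{-1}(y)$ lies in $3^n$ balls of radius $\varepsilon\sqrt n$. By Lemma 4 its volume is at most $C^n\varepsilon^{\kappa n}$.

Define
$$\mathcal U=\{(q(x),\lambda):\|x\|\le2\sqrt n,\ \|H_\lambda x\|\le\sqrt n\}\subset\mathbb R^{2r}.$$
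For $x\in\mathcal E\cap q^{-1}(y)$, the section of $\mathcal U$ over $y$ contains an ellipsoid of volume at least $1/J(x)$. The coarea formula therefore gives
$$\mathbb P(g\in\mathcal E)\le\operatorname{vol}(\mathcal E)\le C^n\varepsilon^{\kappa n}\operatorname{vol}(\mathcal U).$$
It remains to show that $\operatorname{vol}(\mathcal U)\le C^n$.

*Step 2: Choosing a point in each fiber.* As in quantitative Sard theory [19], we use a selection of bounded degree. Choose a regular value $a$, with $\|a\|\le\sqrt n$, of the map $(x,\lambda,\mu)\mapsto x+H_\lambda^2x-H_\mu x$. The $2n$ quadratic equations
$$\xi=H_\lambda x,\qquad x+H_\lambda\xi-H_\mu x=a$$
have independent differentials on their solution set. They define a $2r$-dimensional manifold in the variables $(x,\xi,\lambda,\mu)$. Let $\mathcal M$ be its part with $\|x\|,\|\xi\|\le5\sqrt n$.

Take $(y,\lambda)\in\mathcal U$ with $y$ regular, and minimize $\|x-a\|^2+\|H_\lambda x\|^2$ over $q^{-1}(y)$. The minimum is at most $10n$, and the Lagrange conditions give a point of $\mathcal M$. So the map $(q(x),\lambda)$ on $\mathcal M$ covers almost all of $\mathcal U$.

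*Step 3: Changing coordinates.* With $y=q(x)$, we have $\sum_k\lambda_k\,dy_k=\sum_i\xi_i\,dx_i$ on $\mathcal M$. Differentiate and take the $r$-th exterior power:
$$\bigwedge_{k=1}^r(d\lambda_k\wedge dy_k)=\sum_{|I|=r}\ \bigwedge_{i\in I}(d\xi_i\wedge dx_i).$$
By Bézout's theorem, each projection $(x_I,\xi_I)$ has at most $4^n$ regular preimages of any point. Its image lies in a product of two balls of radius $5\sqrt n$. The area formula gives
$$\operatorname{vol}(\mathcal U)\le2^n4^n(e^{\pi n}5^r)^2\le C^n.$$
This proves Lemma 3. ∎

For Theorem 3, condition on $S$ and put $n=|S|\asymp N^2$. By Section II-C, w.h.p. the differential of $f$ on $\mathbb R^S$ has rank at most $(1-\kappa)n$, with $\kappa=\kappa(\theta,\beta)>0$.

Choose $\varepsilon$ with $C\varepsilon^\kappa\le1/2$. Apply Lemmas 1 and 3 to each estimate $(\Xi^T\hat X)_S$. A union bound over $\Xi$ gives $\mathrm{Err}_X\ge\varepsilon^2/4$ w.h.p.

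By (1), $\min_\Xi\|\hat D^TD-\Xi\|_F^2\le2N\,\mathrm{Err}_D$. W.h.p. $\|X\|^2=O(N)$ and $\|X\|_F^2\asymp N^2$. So the estimate $\hat X=\hat D^TY$ has $\mathrm{Err}_X\le C\,\mathrm{Err}_D$, which gives the second bound. ∎

## Appendix F: Proof of Theorem 4

Call $S$ *rigid* if $B\mapsto X^TB+B^TX$ is injective on $\mathbb R^S$ for some $X\in\mathbb R^S$, and hence for generic $X$. Steps 1 and 2 show that $S$ is overwhelmingly rigid for every fixed $\beta>1$. Step 3 deduces uniqueness by a transcendence argument of the kind used in generic rigidity theory.

*Step 1: Few zeros.* By Lemma 7, $X$ has full row rank. Every solution of $X^TB+B^TX=0$ is then $B=KX$ with $K$ skew-symmetric. So it suffices that $\mathcal J:K\mapsto(KX)_{S^c}$ be injective for some choice of $X\in\mathbb R^S$.

Give $X$ independent random signs on $S$. Overwhelmingly over $S$,
$$\mathbb E\|\mathcal JK\|^2=\sum_{i,j}K_{ij}^2\,\#\{t:i\in Z_t,\ j\in S_t\}=(\beta+o(1))\frac N2\|K\|_F^2,$$
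while $\mathbb E\mathcal J\mathcal J^*\preceq\frac N2I$. The coefficient maps are orthogonal contractions, with squared Frobenius norms $|Z_t|/2\le(1-\theta)N$. Lemma 5 gives injectivity.

*Step 2: Sparse codes.* Fix $1<\beta'<\beta$, and put $a=\lceil N^{2/3}\rceil$ and $b=\lceil2\beta'\theta a\rceil$. Deleting rows preserves rigidity, so we may increase $N$ to a multiple of $a$. Split the rows into blocks $I_j$ of size $a$, and give each block its own set $J_j$ of $b$ columns. At least $cT\gg a$ spare columns remain.

By the matching bound in Lemma 7, the rows $i$ of each block can be assigned distinct spare columns $t(i)$ with $(i,t(i))\in S$. Choose $X$ as follows:

- its block $U_j$ on $I_j\times J_j$ is generic on $S$;
- $X_{i,t(i)}=1$ for each $i$;
- all other entries are zero.

Suppose $B\in\mathbb R^S$ satisfies $X^TB+B^TX=0$. For $j\ne l$,
$$U_j^TB_{I_j,J_l}+B_{I_l,J_j}^TU_l=0.\tag{6}$$
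Condition on the supports of the two unknown blocks. Overwhelmingly their columns have $(1+o(1))\theta a$ elements and their rows at most $2\theta b$. The supports of $U_j,U_l$ are independent of them.

With random signs on $U_j,U_l$, the operator $\mathcal J$ in (6) satisfies
$$\mathbb E\mathcal J^*\mathcal J=\theta bI,\qquad\mathbb E\mathcal J\mathcal J^*\preceq(2+o(1))\theta^2aI.$$
Its coefficient maps are orthogonal contractions with squared Frobenius norms at most $2\theta b$, and $\nu=\theta$. By Lemma 5 it is injective, and so it is also injective for generic entries. Hence all blocks $B_{I_j,J_l}$ with $j\ne l$ vanish.

Let $u_i$, $i\in I_j$, be the rows of $U_j$; they are overwhelmingly nonzero. By Lemma 7, for every column $t$ and every $i\in I_j$, the rows indexed by $(S_t\cap I_j)\setminus\{i\}$ remain independent after the columns $\operatorname{supp}(u_i)\cup\{t\}$ are deleted. In particular, the rows indexed by $S_t\cap I_j$ are independent.

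The equation in position $(J_j,t(i))$ puts $B_{i,J_j}$ in the span of the rows indexed by $S_{t(i)}\cap I_j$. Since $B_{i,J_j}$ is supported on $\operatorname{supp}(u_i)$, it equals $c_iu_i$ for a scalar $c_i$.

The diagonal equation now reads $\sum_ic_iu_iu_i^T=0$. Its column $t$ forces $c_i=0$ for $i\in S_t\cap I_j$, so all $c_i$ vanish. Finally, for each spare $t$ we have $U_j^TB_{I_j,t}=0$, which gives $B_{I_j,t}=0$. Thus $S$ is rigid.

*Step 3: Uniqueness.* Return to the true $X$, whose nonzero entries are almost surely generic. Let $H$ be the first $\lceil\frac{1+\beta}2T_c\rceil$ columns, and call the others the tail. Let $r_i$ be the rows of $X_H$. Put
$$\mathcal T_i=\{t\notin H:i\in S_t\},\qquad\lambda=\min_i|\mathcal T_i|.$$
By Steps 1 and 2, Lemma 7 and Chernoff bounds, the following hold w.h.p.:

- (a) The support is rigid on $H$, on all columns, and on all columns but any one.
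- (b) For tail columns $t,t'$, the rows $r_i$ with $i\in S_t\cup S_{t'}$ are independent.
- (c) For $i\ne j$, we have $|\mathcal T_i\cap\mathcal T_j|<\lambda$ and $|\mathcal T_i|<2\lambda$.

Let $X'$ have the same Gram matrix as $X$, and support $S'$ with $|S'|\le|S|$. On a rigid set of columns $E$, the Gram entries have transcendence degree $\|X_E\|_0$ over $\mathbb Q$. Therefore $\|X'_E\|_0\ge\|X_E\|_0$. By (a), it follows that $|S'_t|=|S_t|$ for all $t$, and that the entries of $X'_H$ are algebraic over $\mathbb Q(X_H)$.

Let $r'_i$ be the rows of $X'_H$. For a tail column $t$, the Gram equations give
$$\sum_{i\in S_t}X_{it}r_i\in\operatorname{span}(r'_i:i\in S'_t).$$
The coefficients $X_{it}$ are algebraically independent over $\mathbb Q(X_H,X'_H)$, so each $r_i$ in the sum lies in that span. Comparing dimensions, $(r'_i)_{i\in S'_t}$ is a basis of $V_t=\operatorname{span}(r_i:i\in S_t)$.

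Define $\mathcal T'_i$ from $S'$ in the same way, and call $i$ *heavy* if $|\mathcal T'_i|\ge\lambda$. By (b), the expansion of $r'_i$ in the basis $(r_j)_{j\in S_t}$ is the same for all $t\in\mathcal T'_i$. If $i$ is heavy, (c) forces this expansion to have a single term. So $r'_i=c_ir_{\pi(i)}$ and $\mathcal T'_i\subset\mathcal T_{\pi(i)}$ for some index $\pi(i)$.

Parallel rows of $X'_H$ have disjoint sets $\mathcal T'_i$, so (c) also shows that $\pi$ is injective. Extend it to a permutation. Then $|\mathcal T'_i|\le|\mathcal T_{\pi(i)}|$ for every $i$, strictly if $i$ is not heavy. The two sides have equal sums, so every row is heavy and $\mathcal T'_i=\mathcal T_{\pi(i)}$.

After relabeling, $r'_i=c_ir_i$ and $\sum_i(c_i^2-1)r_ir_i^T=0$. Rigidity on $H$, applied to $B=\operatorname{diag}(c_i^2-1)X_H$, gives $c_i=\pm1$. The tail columns then agree up to the same signs, by (b). Thus $X'=\Xi X$.

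Apply this to $X'=\hat D^TY$. In the case of few zeros, $X$ has full row rank, so $\hat D=D\Xi^T$. ∎
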